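# Optimal Switching Frequency for Deterministic Sequential (Quadratically Constrained) Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to the square root of a logarithm, how often a deterministic method for nonconvex nonlinear programming must evaluate the individual constraint Hessians to run at the optimal second-order rate. An SQP evaluation returns exact values, gradients and one Hessian of the Lagrangian. An SQCQP evaluation returns all the Hessians. We assume Lipschitz Hessians, a uniform Mangasarian–Fromovitz condition and a merit function that is bounded below. We give an adaptive switching method that finds an $\varepsilon$-KKT point with $O(\varepsilon^{-3/2})$ evaluations. For polynomially many constraints, only $O(\varepsilon^{-5/4}\sqrt{\log(1/\varepsilon)})$ of them are of SQCQP type. Conversely, every deterministic method with a dimension-independent budget of $O(\varepsilon^{-3/2})$ evaluations needs $\Omega(\varepsilon^{-5/4})$ SQCQP evaluations on some problem of polynomial size. The optimal switching frequency is therefore $\tilde\Theta(\varepsilon^{1/4})$. For a separate feasibility and complementarity tolerance $\eta$ between $\varepsilon^{3/2}$ and a small multiple of $\varepsilon^{1/2}$, it is $\tilde\Theta(\varepsilon^{3/4}\eta^{-1/2})$.

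## 1 Introduction

Second-order methods for constrained optimization obtain curvature in two ways. Sequential quadratic programming (SQP) and interior-point methods request one matrix per iteration, the Hessian of the Lagrangian. Sequential quadratically constrained quadratic programming (SQCQP) requests one matrix per constraint [2, 7, 14]. The second kind of information is richer, and it can be far more expensive.

Tiwari and Ansary [15] proposed switching between the two models according to an indicator of neglected constraint curvature. Under their assumptions, the fraction of SQCQP iterations tends to zero. That result is asymptotic and gives no bound on the number of evaluations. It leaves open whether a method with vanishing SQCQP frequency can retain the speed of SQCQP, and how small the frequency can be.

Several complexity bounds are known for methods that do not switch. Even without constraints, $\Omega(\varepsilon^{-3/2})$ evaluations are necessary [4]. Nabou and Necoara [12] attain this order under the Mangasarian–Fromovitz constraint qualification (MFCQ), using every constraint Hessian at every iteration. Dimou and O'Neill [5] attain it for regular equality-constrained problems. For nonconvex inequalities, the interior-point method of Hinder and Ye [9] finds an approximate Fritz John point in $O(\varepsilon^{-7/4})$ iterations. Jiang et al. [10] obtain the same exponent with first derivatives when the active gradients are linearly independent. Hamaguchi, Marumo and Takeda [8] prove an $\Omega(\varepsilon^{-2})$ barrier when the feasible set is accessed by projections.

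Reuse of Hessians has been studied in unconstrained optimization [1, 6, 16]. With $H$ Hessians, the method of Adil et al. [1] uses $\tilde O(H^{-1/2}\varepsilon^{-9/4})$ gradients. This bound reaches $\varepsilon^{-3/2}$ only when $H$ is itself of order $\varepsilon^{-3/2}$. Constrained problems offer another option, because old constraint Hessians can be combined with a current Hessian of the Lagrangian.

Our method uses that combination as a control variate, in the spirit of SVRG [11], inside an entropically smoothed merit function [13]. The model errors then have mean zero under the multiplier weights, so they affect the merit function only through their square. Our lower bound builds on the resisting oracle and scalar chain of Carmon et al. [4], and on Zhou's idea of slowing such a chain with blocks of quadratically coupled variables [17]. Here the instance must also defeat every admissible multiplier, and it must survive occasional disclosure of all the Hessians.

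Under Assumptions 4.1–4.3 below, the contributions are as follows.

- We give a switching method that reaches stationarity $\varepsilon$ and feasibility and complementarity $\eta\in[\varepsilon^{3/2},1]$ in $O(\varepsilon^{-3/2})$ evaluations. Up to the square root of the logarithm of the number of constraints, only $O(\varepsilon^{-3/4}\eta^{-1/2})$ of them are SQCQP evaluations (Theorem 4.1).
- We prove a lower bound on the trade-off between the two kinds of evaluation for all deterministic methods, on instances whose size is polynomial in $1/\varepsilon$ (Theorem 5.1).
- We deduce the optimal switching frequency at the rate $\varepsilon^{-3/2}$. It is $\tilde\Theta(\varepsilon^{1/4})$ for $\eta=\varepsilon$, and it cannot tend to zero for $\eta=\varepsilon^{3/2}$ (Corollary 5.1).

We count evaluations, and stored Hessians may be reused freely in subproblems. All derivatives are exact, so the objective sampling of [15] is not treated.

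Section 2 defines the problem and the two evaluations. Section 3 presents the method, and Section 4 bounds its cost. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Consider
$$
(P):\qquad \min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad h(x)=0,\quad c(x)\le0,
$$
with $m$ equalities and $p$ inequalities, and let $\mathcal L(x,\lambda,\mu)=F(x)+\lambda^\top h(x)+\mu^\top c(x)$. Unmarked norms are Euclidean or operator norms. Write $c^\pm=\max\{\pm c,0\}$ and
$$
V(x)=\max\{\|h(x)\|_\infty,\|c(x)^+\|_\infty\}.
$$
A triple $(x,\lambda,\mu)$ with $\mu\ge0$ is an **$(\varepsilon,\eta)$-KKT point** if
$$
\|\nabla_x\mathcal L(x,\lambda,\mu)\|\le\varepsilon,\qquad V(x)\le\eta,\qquad \sum_j\mu_j|c_j(x)|\le\eta .
$$
For $\eta=\varepsilon$ we call it an $\varepsilon$-KKT point.

For a penalty parameter $\rho>0$, the merit function $\Phi=F+\rho V$ is the maximum of the $q=1+2m+p$ functions
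$$
F,\qquad F\pm\rho h_i,\qquad F+\rho c_j,
$$
which we denote by $f_1,\dots,f_q$. Let $\Sigma$ be the unit simplex in $\mathbb R^q$. Collecting coefficients, each $w\in\Sigma$ defines multipliers $\lambda(w)$ and $\mu(w)\ge0$ with
$$
\sum_jw_jf_j=\mathcal L(\cdot,\lambda(w),\mu(w)),\qquad \|\lambda(w)\|_1+\|\mu(w)\|_1\le\rho .
$$

### 2.1 SQP and SQCQP evaluations

An **SQP evaluation** takes a point $x$ and arbitrary real vectors $\lambda,\mu$. It returns the values and gradients of $F$ and of every constraint at $x$, together with $\nabla^2_{xx}\mathcal L(x,\lambda,\mu)$.

An **SQCQP evaluation** takes a point $x$. It returns the values, gradients and Hessians of $F$ and of every constraint at $x$.

We denote their numbers by $K$ and $H$. A deterministic method chooses each query, its type and the final output as arbitrary functions of the problem dimensions and constants, the starting point and the previous answers.

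## 3 An adaptive switching method for nonlinear programming problems

### 3.1 Variance-reduced curvature model

For $\tau>0$, define
$$
\Phi_\tau(x)=\tau\log\sum_j\exp(f_j(x)/\tau),\qquad \pi_j(x)=\exp\big((f_j(x)-\Phi_\tau(x))/\tau\big).
$$
Then $\pi(x)\in\Sigma$ and $\Phi\le\Phi_\tau\le\Phi+\tau\log q$.

The method stores matrices $A_1,\dots,A_q$. At an iterate $x$, with $\pi=\pi(x)$, it forms
$$
\boxed{B_j=A_j+\sum_i\pi_i\big(\nabla^2f_i(x)-A_i\big),\qquad s_j(d)=\nabla f_j(x)^\top d+\tfrac12d^\top B_jd.}\tag{1}
$$
The only new second-order information in (1) is one Hessian of the Lagrangian. If every $A_j=0$, then (1) is the SQP model with linearized constraints. If every $A_j=\nabla^2f_j(x)$, it is the SQCQP model.

Let $\mathrm{KL}(w)=\sum_jw_j\log(w_j/\pi_j)$ and
$$
\mathcal T(w)=\sum_j\frac{(w_j-\pi_j)^2}{w_j+\pi_j},\qquad D(w)=\mathrm{KL}(w)-\tfrac12\mathcal T(w).
$$
By the Cauchy–Schwarz inequality and $|w_j-\pi_j|\le w_j+\pi_j$,
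$$
\tfrac12\|w-\pi\|_1^2\le\mathcal T(w)\le2\qquad(w\in\Sigma).\tag{2}
$$
The Hessian of $D$ is diagonal. Since $w_j\pi_j^2\le\frac4{27}(w_j+\pi_j)^3$, its entries satisfy
$$
\frac1{w_j}-\frac{4\pi_j^2}{(w_j+\pi_j)^3}\ge\frac1{4w_j}.
$$
Hence $D$ is $\frac14$-strongly convex on $\Sigma$ in the $\ell_1$ norm, with minimum $D(\pi)=0$. The local model is
$$
\boxed{\varphi(d)=\max_{w\in\Sigma}\big\{w^\top s(d)-\tau D(w)\big\}.}\tag{3}
$$
The maximizer $w(d)$ is unique, $\varphi(0)=0$, and the gradient
$$
\nabla\varphi(d)=\sum_jw_j(d)\big(\nabla f_j(x)+B_jd\big)
$$
is locally Lipschitz. The term $\mathcal T$ makes the model pessimistic when the multipliers move. Because it is bounded, it does little harm to complementarity.

Given a radius $r$, an admissible step is any $d$ with
$$
\|d\|\le r,\qquad\varphi(d)\le0,\qquad\text{and either }\ \varphi(d)\le-\frac{\varepsilon r}{16}\ \text{ or }\ \|\nabla\varphi(d)\|\le\frac\varepsilon4 .\tag{4}
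$$
Such a step can be found without global optimization and without further evaluations. Let $L_\varphi$ be a Lipschitz constant of $\nabla\varphi$ on the ball of radius $r$. Starting from $0$, take normalized gradient steps of length $\min\{r/2,\varepsilon/(4L_\varphi)\}$. While $\|\nabla\varphi\|>\varepsilon/4$, the model decreases by at least $\varepsilon/8$ per unit length. Thus (4) holds no later than the step at which the path length reaches $r/2$.

### 3.2 Adaptive switching

The method starts with the SQP model. It requests an SQCQP evaluation only when a trial step fails.

> **Algorithm 1.** *Input:* $x^0,\rho,\tau,r,\varepsilon,\eta$. Evaluate values and gradients at $x^0$ and set all $A_j=0$. For $k=0,1,\dots$:
>
> 1. Compute $\pi(x^k)$, make one SQP evaluation at $x^k$ with the corresponding multipliers, and form (1).
> 2. Find $d^k$ satisfying (4), and put $\hat w=w(d^k)$.
> 3. Make one SQP evaluation at $x^k+d^k$. If $(x^k+d^k,\lambda(\hat w),\mu(\hat w))$ is an $(\varepsilon,\eta)$-KKT point, return it.
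> 4. If $\Phi_\tau(x^k+d^k)\le\Phi_\tau(x^k)-\varepsilon r/32$, accept the step and set $x^{k+1}=x^k+d^k$.
> 5. Otherwise *refresh*: set $x^{k+1}=x^k$, make one SQCQP evaluation at $x^k$, and set $A_j=\nabla^2f_j(x^k)$ for all $j$.

## 4 Complexity Analysis

**Assumption 4.1 (Smoothness).** The Hessians of $F$, $h_i$ and $c_j$ are $M$-Lipschitz on $\mathbb R^n$, where $M\ge1$.

**Assumption 4.2 (Bounded merit decrease).** $\Phi(x^0)-\inf\Phi\le\Delta$.

**Assumption 4.3 (Uniform MFCQ).** There are $\sigma,L_0>0$ such that, whenever $\Phi(x)\le\Phi(x^0)+1$, we have $\|\nabla F(x)\|\le L_0$ and
$$
\|J_h(x)^\top\lambda+J_c(x)^\top\mu\|+\mu^\top c(x)^-\ge\sigma(\|\lambda\|_1+\|\mu\|_1)\qquad\text{for all }\lambda\text{ and all }\mu\ge0,
$$
where $J_h,J_c$ are the constraint Jacobians. Moreover, $\rho\ge\max\{2,\,2(L_0+2)/\sigma\}$.

On a compact set, the displayed inequality holds for some $\sigma>0$ if MFCQ holds at every point, with violated inequalities counted as active.

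Put $\bar M=(1+\rho)M$, which is a Lipschitz constant for every $\nabla^2f_j$. Throughout this section $0<\varepsilon\le1$ and $\varepsilon^{3/2}\le\eta\le1$. For a parameter $\kappa\ge1$, choose
$$
\tau=\frac{\eta}{2(1+\log q)},\qquad r=\frac1{4\kappa}\sqrt{\frac{\varepsilon}{\bar M}},\qquad \bar E=\sqrt{\frac{\tau\varepsilon}{128r^3}}.\tag{5}
$$
In particular, $\bar Mr^2\le\varepsilon/16$ and $\varepsilon r\le\eta$.

### 4.1 Merit stationarity and the KKT conditions

**Lemma 4.1 (KKT certificate).** *Suppose Assumption 4.3 holds. Let $\Phi(x)\le\Phi(x^0)+1$, and let $w\in\Sigma$ satisfy*
$$
\Big\|\sum_jw_j\nabla f_j(x)\Big\|\le\varepsilon,\qquad\Phi(x)-\sum_jw_jf_j(x)\le\eta .
$$
*Then $(x,\lambda(w),\mu(w))$ is an $(\varepsilon,\eta)$-KKT point.*

*Proof.* The first hypothesis is the stationarity condition. Let $\nu=\|\lambda\|_1+\|\mu\|_1\le\rho$. The second hypothesis gives
$$
\eta\ge\rho V-\lambda^\top h-\mu^\top c\ge(\rho-\nu)V+\mu^\top c^- .
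$$
Assumption 4.3 yields $\sigma\nu\le L_0+\varepsilon+\eta$, so $\nu\le\rho/2$. Therefore $\frac\rho2V+\mu^\top c^-\le\e. $ This quantity bounds both $V$ and $\sum_j\mu_j|c_j|$, and by the last display it is at most $\eta$. ∎

### 4.2 Descent with old constraint Hessians

At an iterate $x$, define the staleness $E=\max_j\|\nabla^2f_j(x)-A_j\|$ and the errors $E_j=\nabla^2f_j(x)-B_j$. By (1),
$$
\|E_j\|\le2E,\qquad\sum_j\pi_jE_j=0.\tag{6}
$$
For $\|d\|\le r$, Taylor's theorem gives
$$
\big|f_j(x+d)-f_j(x)-s_j(d)-\tfrac12d^\top E_jd\big|\le\bar Mr^3/6.\tag{7}
$$

**Lemma 4.2 (Quadratic dependence on staleness).** *Under Assumption 4.1, every $d$ with $\|d\|\le r$ satisfies*
$$
\Phi_\tau(x+d)-\Phi_\tau(x)\le\varphi(d)-\frac\tau{16}\|w(d)-\pi\|_1^2+\frac{2E^2r^4}\tau+\frac{\bar Mr^3}6 .
$$

*Proof.* Put $\hat w=w(d)$ and $w=\pi(x+d)$. Direct substitution shows that
$$
\Phi_\tau(x+d)-\Phi_\tau(x)=\sum_jw_j\big(f_j(x+d)-f_j(x)\big)-\tau\,\mathrm{KL}(w).
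$$
Strong concavity in (3), together with (2), gives
$$
w^\top s(d)-\tau\,\mathrm{KL}(w)\le\varphi(d)-\frac\tau8\|w-\hat w\|_1^2-\frac\tau4\|w-\pi\|_1^2 .
$$
By (6),
$$
\tfrac12\sum_jw_j\,d^\top E_jd\le Er^2\|w-\pi\|_1\le\frac\tau8\|w-\pi\|_1^2+\frac{2E^2r^4}\tau .
$$
Add these bounds, apply (7), and use $\|w-\hat w\|_1^2+\|w-\pi\|_1^2\ge\frac12\|\hat w-\pi\|_1^2$. ∎

**Lemma 4.3 (No refresh at small staleness).** *Suppose Assumptions 4.1 and 4.3 hold. An iteration with $E\le\bar E$ either terminates or accepts its step.*

*Proof.* By (5), the last two terms in Lemma 4.2 total at most $\varepsilon r/64+\varepsilon r/96\le\varepsilon r/32$. The test in Step 4 is therefore satisfied if $\varphi(d)\le-\varepsilon r/16$ or if $\tau\|\hat w-\pi\|_1^2\ge\varepsilon r$.

Suppose that neither holds. Then $\|\nabla\varphi(d)\|\le\varepsilon/4$ by (4). Taylor's theorem and (6) give
$$
\Big\|\sum_j\hat w_j\nabla f_j(x+d)\Big\|\le\frac\varepsilon4+2Er\|\hat w-\pi\|_1+\frac{\bar Mr^2}2\le\frac\varepsilon4+\frac{2\varepsilon}{\sqrt{128}}+\frac\varepsilon{32}\le\varepsilon .
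$$
Up to a constant, the maximand in (3) equals
$$
\sum_jw_j\big(f_j(x)+s_j(d)\big)+\tau\Big(-\sum_jw_j\log w_j+\tfrac12\mathcal T(w)\Big).
$$
The last bracket lies in $[0,1+\log q]$. Comparing $\hat w$ with the vertices of $\Sigma$ and using (6) and (7), we obtain
$$
\Phi(x+d)-\sum_j\hat w_jf_j(x+d)\le\tau(1+\log q)+2Er^2+\frac{\bar Mr^3}3\le\frac\eta2+\frac\eta8+\frac\eta{48}\le\eta .
$$
Finally, $\Phi_\tau$ does not increase along the iterates, so $\Phi(x+d)\le\Phi_\tau(x^0)+\varepsilon r/32\le\Phi(x^0)+1$. By Lemma 4.1, the method terminates in Step 3. ∎

### 4.3 Evaluation counts

**Theorem 4.1 (Complexity of the switching method).** *Suppose Assumptions 4.1–4.3 hold, $0<\varepsilon\le1$, $\varepsilon^{3/2}\le\eta\le1$ and $\kappa\ge1$. With the parameters (5), Algorithm 1 returns an $(\varepsilon,\eta)$-KKT point, and*
$$
\boxed{\begin{aligned}
K+H&\le6+640\,\kappa\,(\Delta+1)\bar M^{1/2}\varepsilon^{-3/2},\\
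H&\le1+64\,\kappa^{-3/2}(\Delta+1)\bar M^{1/4}\varepsilon^{-3/4}\eta^{-1/2}\sqrt{1+\log q}.
\end{aligned}}
$$
*If $\|\nabla^2f_j(x)\|\le\bar E$ for all $j$ and $x$, then $H=0$.*

*Proof.* Since $\Phi_\tau(x^0)-\inf\Phi_\tau\le\Delta+1$, at most $k_{\max}=32(\Delta+1)/(\varepsilon r)$ steps are accepted. Their total length is at most $32(\Delta+1)/\varepsilon$.

After a refresh $E=0$, so Lemma 4.3 rules out two refreshes in a row. There are thus at most $k_{\max}+1$ refreshes and $2k_{\max}+2$ iterations. This gives $K+H\le5k_{\max}+6$.

If the latest refresh took place at $\bar x$, then $E\le\bar M\|x-\bar x\|$. By Lemma 4.3, consecutive refresh points are more than $\bar E/\bar M$ apart. Hence
$$
H\le1+\frac{32(\Delta+1)\bar M}{\varepsilon\bar E}.
$$
Substituting (5) proves both bounds. Under the last hypothesis, $E\le\bar E$ holds with all $A_j=0$, so no refresh occurs. ∎

## 5 Optimality of the Switching Frequency

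Let $\mathcal P(\varepsilon)$ be the class of problems with the following properties:

- Assumptions 4.1–4.3 hold with $M=\Delta=\sigma=L_0=1$ and $\rho=6$.
- The Hessians of the objective and of every constraint have norm at most $1$ everywhere.
- There are at most $\varepsilon^{-2}$ constraints.

**Theorem 5.1 (Lower bound for deterministic switching methods).** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon,\eta>0$, let $a\ge2$ be an integer, and suppose that*
$$
\beta:=a^{5/2}\big(a^3+\eta\varepsilon^{-3/2}\big)^{1/2}\le c_0\varepsilon^{-1/2}.
$$
*Consider a deterministic method that returns an $(\varepsilon,\eta)$-KKT point on every problem in $\mathcal P(\varepsilon)$. Then on some problem in $\mathcal P(\varepsilon)$,*
$$
\boxed{K\ge c_0\,a\,\varepsilon^{-3/2}\qquad\text{or}\qquad H\ge c_0\,\varepsilon^{-3/2}/\beta .}
$$
*This problem has a linear objective, only inequality constraints, a feasible starting point and $O(\varepsilon^{-4})$ variables.*

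The instance consists of about $\varepsilon^{-3/2}$ *lines*, each made of $a$ springs. The lines must be moved one after another. Translating a whole line stretches no spring, so no choice of multipliers can cancel the force that drives it.

An SQP evaluation will reveal at most one new spring. The lines are grouped into *stages* of $b\asymp\beta$ lines, whose springs are switched on gradually. An SQCQP evaluation will reveal at most one stage.

### 5.1 Construction

Fix an integer $a\ge2$, a real number $N\ge a^3$ and an integer $S\ge1$. For an absolute constant $\Lambda\ge2$, to be chosen in Lemma 5.2, set
$$
b=\lceil\Lambda a^{5/2}\sqrt N\,\rceil,\qquad T_0=b(a+1)+1,\qquad T=ST_0 .
$$

**Variables.** Stage $s\in\{1,\dots,S\}$ has a *clock* $\theta_s\in\mathbb R$ and a block $X_s\in\mathbb R^{2T}$. The first $b(a+1)$ coordinates of $X_s$ are its *nodes*. They form $b$ consecutive lines of $a+1$ nodes.

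Write the coordinates of a line as
$$
\big(y_0,\ y_1/\sqrt a,\ \dots,\ y_{a-1}/\sqrt a,\ y_a\big).
$$
Its *entrance* is $t=y_0$, its *exit* is $e=y_a$, and its *stretch* is
$$
\xi=\Big(a\sum_{j=1}^a(y_j-y_{j-1})^2\Big)^{1/2}.
$$
By Cauchy–Schwarz, $|y_j-e|\le\xi$ for every $j$. A *spring* joins two consecutive nodes of a line and has extension $\zeta=(y_j-y_{j-1})/(8\sqrt a)$.

Lines are indexed by $(s,\ell)$ and springs by $i$. We write $i\in s$ when spring $i$ lies in stage $s$. Then
$$
\sum_{i\in s}\zeta_i^2\le\frac{\|X_s\|^2}{16},\qquad W_s:=\sum_{\ell=1}^b\xi_{s\ell}^2=64a^2\sum_{i\in s}\zeta_i^2 .\tag{8}
$$

**Scalar functions.** Fix a nondecreasing $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$ and $\omega'\le2$. Put $\chi(u)=\int_0^u\omega$, so that $(u-1)^+\le\chi(u)\le u^+$. Define
$$
\begin{aligned}
\Theta(u)&=\chi(u+2)-\chi(u-4),\\
\psi(u)&=\chi(u)-\chi(u-3b)-\chi(-u),\\
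\operatorname{sat}_N(u)&=u-N\chi(u/N-1).
\end{aligned}
$$
All three are nondecreasing. Moreover:

- $0\le\Theta\le6$, and $\Theta'=1$ on $[-1,4]$.
- $\psi\le3b$, and $\psi'=1$ on $(-\infty,-1]\cup[1,3b]$.
- $\operatorname{sat}_N$ is the identity on $[0,N]$, is constant on $[2N,\infty)$ and never exceeds $2N$.

**The common function.** Use the conventions $e_{s,0}=1$, $t_{s,b+1}=\theta_{s+1}$ and $\theta_{S+1}=0$. Let
$$
G_s=\omega(\theta_s/b-2),\qquad U_s=\sum_{\ell=1}^{b+1}\omega(e_{s,\ell-1})\Theta(t_{s\ell}),\qquad R_s=\sum_{\ell=1}^b\chi\big(t_{s\ell}-\chi(e_{s\ell}-1)-3\big).
$$
Define $\Psi=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where
$$
\begin{aligned}
\Psi_1&=-\Theta(\theta_1)-\sum_s\big(\psi(\theta_s)+G_sU_s\big)+\sum_s\sum_{\ell=1}^b\chi(-t_{s\ell}),\\
\Psi_2&=\sum_s\chi\big(\|X_s\|-1-\chi(\theta_s-2b)\big),\\
\Psi_3&=-\operatorname{sat}_N\Big(\sum_sG_s\operatorname{sat}_N(R_s)\Big),\\
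\Psi_4&=-a^{-3}\sum_sG_{s+1}\big(2b-\operatorname{sat}_b(W_s)\big).
\end{aligned}
$$
The term $\Psi_1$ drives the chain and is nonincreasing in every coordinate. The term $\Psi_2$ confines a block until its clock has advanced. The term $\Psi_3$ keeps pushing an entrance that runs ahead of its exit, and $\Psi_4$ relaxes completed stages. Each of the four terms is nonincreasing in every clock.

**The spring functions.** For $i\in s$, put
$$
\phi_i=\Gamma_s\zeta_i^2,\qquad \Gamma_s=b\Big[1-\big(1-\omega(\theta_s/b-1)\big)\big(1-\omega(\|X_s\|/b-1)\big)\Big].
$$
The stiffness $\Gamma_s$ is nondecreasing in $\theta_s$ and in $\|X_s\|$, and $\partial_{\theta_s}\Gamma_s\le2$. It vanishes when both are at most $b$. It equals $b$ when either is at least $2b$.

**Lemma 5.1 (Smoothness and range).** *There is an absolute constant $C_0$, independent of $\Lambda$, such that for every $\nu$ with $\|\nu\|_\infty\le1$,*
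$$
\|\nabla^3(\Psi+\nu^\top\phi)\|\le C_0,\qquad\|\nabla^2(\Psi+\nu^\top\phi)\|\le C_0b,\qquad\|\nabla\Psi_3\|\le C_0\sqrt N .
$$
*Moreover, $\Psi(0)-\inf\Psi\le23bS+2N$.*

*Proof.* Call a function *tame* if its second and third derivatives are bounded by an absolute constant. We use three facts.

1. A sum of tame functions is tame if each coordinate occurs in $O(1)$ summands.
2. If $\Upsilon\ge0$ is tame, then $\|\nabla\Upsilon\|^2=O(\Upsilon)$. For $j\ge1$, the $j$th derivative of $\operatorname{sat}_N$ is $O(N^{1-j})$ and vanishes beyond $2N$. Hence $\operatorname{sat}_N(\Upsilon)$ is tame, with gradient $O(\sqrt N)$.
3. If $\Upsilon$ is tame and $0\le\Upsilon=O(b^2)$, then $G_s\Upsilon$ is tame, since $\|\nabla^jG_s\|=O(b^{-j})$.

Because $N\le b^2$, these facts show that $\Psi_1$ and $\Psi_3$ are tame, and they give the bound on $\nabla\Psi_3$. A summand of $\Psi_2$ vanishes for $\|X_s\|\le1$, and the norm has bounded derivatives elsewhere, so $\Psi_2$ is tame. By (8), $\operatorname{sat}_b(W_s)$ is the tame function $\operatorname{sat}_b(\|\cdot\|^2)$ composed with a linear map of norm at most $2a$. The factor $a^{-3}$ therefore makes $\Psi_4$ tame.

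Next, $\nu^\top\phi=\sum_s\Gamma_sQ_s$, where $Q_s=\sum_{i\in s}\nu_i\zeta_i^2$ is a quadratic form with $|Q_s|\le\|X_s\|^2/16$. For $j\ge1$, $\nabla^j\Gamma_s$ is $O(b^{1-j})$ and vanishes unless $\|X_s\|\le2b$. The product rule gives the first two bounds.

Finally, $\Psi(0)\le0$ and $\Psi\ge-6-S\big(3b+6(b+1)+2b\big)-2N$. ∎

### 5.2 Absence of early stationary points

**Lemma 5.2 (No admissible multiplier gives stationarity).** *Let $\Lambda$ be a sufficiently large absolute constant. Suppose that $\|\nu\|_\infty\le1$ and that, at some point,*
$$
e_{S,b}<1,\qquad \nu^\top\phi\ge\tfrac12\|\phi\|-N.\tag{9}
$$
*Then $\|\nabla(\Psi+\nu^\top\phi)\|>1/8$ at that point.*

*Proof.* Suppose that $g=\nabla(\Psi+\nu^\top\phi)$ satisfies $\|g\|\le1/8$. Keep the notation $Q_s$ from Lemma 5.1.

*Step 1: the clocks.* Suppose $\theta_s<2b$ and $Q_s>0$. Then $G_s$ vanishes near the point, and every term of $\Psi+\nu^\top\phi$ has a nonnegative derivative in the direction $X_s/\|X_s\|$. The derivative of $\Psi_2$ is $\omega(\|X_s\|-1)$. Hence $\|X_s\|<2$, and $Q_s\le1/4$ by (8). Since $\partial_{\theta_s}\Gamma_s=0$ for $\theta_s\ge2b$, we have in every case
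$$
Q_s\,\partial_{\theta_s}\Gamma_s\le\tfrac12,\qquad\text{and}\qquad\Gamma_sQ_s\le0\ \text{ whenever }\theta_s\le b.\tag{10}
$$
It follows that $\partial_{\theta_s}\Psi\ge-5/8$ for every $s$. In particular $\psi'(\theta_s)<1$. Each stage is therefore either *closed*, meaning $|\theta_s|<1$, or *open*, meaning $\theta_s>3b$.

Since $\Theta'=1$ on $[-1,1]$, the same inequality shows that stage $1$ is open. It also shows that if $s<S$ is open and $e_{s,b}\ge1$, then stage $s+1$ is open.

The *front* of an open stage is its first line with exit below $1$, if there is one. Because $e_{S,b}<1$, some open stage has a front.

*Step 2: translating a line.* In an open stage, $G_s=1$ and $\Gamma_s=b$ near the point. Monotonicity in the clock gives
$$
\|\nabla_{X_s}\Psi_2\|=|\partial_{\theta_s}\Psi_2|\le|g_{\theta_s}|.
$$
Let $g'$ be the restriction of $g-\nabla\Psi_2$ to the blocks $X_s$ of the open stages. Then $\|g'\|\le1/4$. From now on, sums over lines run over the open stages.

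For each line, let $v$ be the vector that raises every $y_j$ by $1$. These vectors have disjoint supports and satisfy $\|v\|^2\le3$. Moving along $v$ changes neither $\phi$ nor $\Psi_4$. It does not increase $\Psi_1$. It does not increase $\Psi_3$ either, because $\chi'\le1$. Therefore
$$
\sum_{\text{lines}}\big(|\partial_t\Psi_1|+|v^\top\nabla\Psi_3|\big)^2\le\sum_{\text{lines}}(v^\top g')^2\le\frac3{16}<\frac14 .\tag{11}
$$

At a front, $\partial_t\Psi_1=-\Theta'(t)-\omega(-t)$, which is at most $-1$ when $t\le4$. By (11), every front has $t>4$, and hence $\xi>1$.

If $\sum_{s\text{ open}}R_s\le N$, both saturations in $\Psi_3$ have derivative $1$. A front would then have $v^\top\nabla\Psi_3=-1$, contrary to (11). Each summand of $R_s$ is at most $(t-e-1)^+\le\xi^4$. Consequently,
$$
Z:=\sum_{\text{lines}}\xi^4>N.\tag{12}
$$

*Step 3: scaling the stretches.* Let $\delta$ be the vector that changes $y_j$ by $y_j-e$ on every line of an open stage and is zero elsewhere. On those lines, the derivative of $\zeta_i$ along $\delta$ is $\zeta_i$. Also $\|\delta\|^2\le2\|\xi\|^2$, where $\|\xi\|^2=\sum_{\text{lines}}\xi^2$. By (10), closed stages contribute nonpositively to $\nu^\top\phi$. Hence
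$$
2\nu^\top\phi\le2\sum_{s\text{ open}}\Gamma_sQ_s=\delta^\top\big(g'-\nabla\Psi_1-\nabla\Psi_3-\nabla\Psi_4\big).\tag{13}
$$

The entrance component of $\delta$ is $t-e$, and its exit component is zero. By (11),
$$
\delta^\top(g'-\nabla\Psi_1)\le\big(\tfrac{\sqrt2}4+\tfrac12\big)\|\xi\|\le\|\xi\|.
$$
The derivative $\partial_t\Psi_3$ vanishes unless $t-e>1$, and in that case $(t-e)^2\le\xi^4$. Lemma 5.1 thus gives $|\delta^\top\nabla\Psi_3|\le C_0\sqrt{NZ}$.

Call an open stage *quiet* if all its stretches are below $1$, and put $Y=\sum_{s\text{ quiet}}W_s$. A quiet stage has $W_s<b$ and has no front. By Step 1, it is not the last stage and its successor is open. Therefore
$$
\delta^\top\nabla\Psi_4=2a^{-3}\sum_{s\text{ open}}G_{s+1}\operatorname{sat}_b'(W_s)W_s\ge2a^{-3}Y .
$$
Every other open stage has $Z_s:=\sum_\ell\xi_{s\ell}^4\ge1$, so $W_s\le\sqrt{bZ_s}\le\sqrt b\,Z_s$. Thus $\|\xi\|\le\sqrt Y+b^{1/4}\sqrt Z$. Since $\sqrt Y-2a^{-3}Y\le a^3\le N$, inequality (13) becomes
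$$
2\nu^\top\phi\le N+\big(b^{1/4}+C_0\sqrt N\big)\sqrt Z .\tag{14}
$$

*Step 4: contradiction.* Cauchy–Schwarz on each line gives
$$
\|\phi\|\ge\frac{b\sqrt Z}{64a^{5/2}}\ge\frac\Lambda{64}\sqrt{NZ}.
$$
Since $N\ge a^3$, we have $b\le2\Lambda N^2$. Combine these bounds with (9) and (14), divide by $\sqrt{NZ}$, and use (12). The result is
$$
\Lambda/64\le3+(2\Lambda)^{1/4}+C_0 .
$$
This is false when $\Lambda$ is large enough. ∎

### 5.3 Information revealed by each evaluation

*Proof of Theorem 5.1.* Take $N=a^3+\eta\varepsilon^{-3/2}$, so that $b=\lceil\Lambda\beta\rceil$. We may assume $C_0\ge1$. Put
$$
\varrho=4\sqrt{C_0\varepsilon},\qquad S=\big\lfloor1/(400\,\varepsilon\varrho\,b)\big\rfloor .
$$
If $c_0$ is small enough, the hypothesis on $\beta$ implies
$$
\varepsilon\le\tfrac12,\qquad S\ge1,\qquad bS\asymp\varepsilon^{-3/2},\qquad N\le bS,\qquad 8T\le\varepsilon^{-2}.
$$

*Step 1: the family of problems.* Work in dimension $S(2T+1)+T$. Choose mutually orthogonal unit vectors for the clocks and $2T$-dimensional subspaces $\mathcal E_s$ for the blocks. Choose orthonormal node directions inside each $\mathcal E_s$. This turns $\Psi$ and $\phi$ into functions of $x$. The quantity $\|X_s\|$ depends on $\mathcal E_s$ but not on the node directions.

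Give the springs mutually orthogonal vectors $u_i\in[-1,1]^{4T}$ with $\|u_i\|^2\ge2T$. Consider
$$
\min_{x,z}\ z\quad\text{s.t.}\quad c_j^{(\pm)}(x,z):=16\varepsilon\varrho\Big(\Psi\pm\sum_i(u_i)_j\phi_i\Big)(x/\varrho)-z\le0,\qquad j=1,\dots,4T,\tag{15}
$$
started at the feasible point $(0,16\varepsilon\varrho\,\Psi(0))$.

By Lemma 5.1, the third derivatives are bounded by $16\varepsilon C_0/\varrho^2=1$. The Hessians are $O(b\sqrt\varepsilon)$, which is at most $1$ for small $c_0$. The merit function is at least $16\varepsilon\varrho\inf\Psi$, so its initial gap is at most $400\varepsilon\varrho\,bS\le1$. The $z$-component of $J_c^\top\mu$ is $-\|\mu\|_1$, so Assumption 4.3 holds with $\sigma=L_0=1$. Hence (15) belongs to $\mathcal P(\varepsilon)$.

*Step 2: every KKT point has $e_{S,b}\ge1$.* At an $(\varepsilon,\eta)$-KKT point, stationarity in $z$ gives $\|\mu\|_1\ge1/2$. Put
$$
\nu_i=u_i^\top\big(\mu^{(+)}-\mu^{(-)}\big)/\|\mu\|_1\in[-1,1].
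$$
Stationarity in $x$ gives $\|\nabla(\Psi+\nu^\top\phi)\|\le1/8$ at $x/\varrho$. By feasibility and complementarity, the largest constraint value exceeds $\mu^\top c/\|\mu\|_1$ by at most $3\eta$. Thus
$$
\Big\|\sum_i\phi_iu_i\Big\|_\infty-\nu^\top\phi\le\frac{3\eta}{16\varepsilon\varrho}\le N .
$$
Orthogonality gives $\|\sum_i\phi_iu_i\|_\infty\ge\|\phi\|/\sqrt2$. By Lemma 5.2, $e_{S,b}\ge1$.

*Step 3: the resisting oracle.* List the $T$ *items* in the following order: the first clock, the nodes of stage $1$, the second clock, and so on. Index a spring by its later node.

To *fix* an item means to choose its direction and, if it ends a spring, the vector $u_i$. For a clock, it also means choosing $\mathcal E_s$. The oracle fixes items in order, under two rules.

- New directions and subspaces are orthogonal to all points $x$ submitted so far.
- New vectors $u_i$ are orthogonal to all differences $\mu^{(+)}-\mu^{(-)}$ submitted so far.

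These choices are possible as long as at most $T$ points have been submitted. For directions and subspaces, this follows by counting dimensions. For $u_i$, we use the vertex argument familiar from Beck and Fiala [3]. There are at most $2T$ orthogonality conditions. A vertex of the corresponding section of $[-1,1]^{4T}$ has at least $2T$ entries equal to $\pm1$.

Suppose $P$ items are fixed when a query arrives. In every completion that obeys the rules, all items after the $P$th have coordinate zero at the query point. Every stage whose clock is not fixed has $\theta_s=0$ and $X_s=0$. For such a stage, $G_s$, $\Gamma_s$ and the summand of $\Psi_2$ vanish near the point.

The value, gradient and Hessian of $\Psi$ at the query point are determined by the first $P+1$ items, for the following reasons.

- The functions $\psi(u)$ and $\chi(-u)$ vanish to infinite order at $u=0$.
- If $t_{s\ell}$ has index at least $P+2$, the preceding item has coordinate zero. The term $G_s\,\omega(e_{s,\ell-1})\Theta(t_{s\ell})$ then vanishes to infinite order.
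- A summand of $R_s$ vanishes near $t=0$ and is independent of $e$ near $e=0$.
- The $s$th summand of $\Psi_4$ vanishes near the point unless clock $s+1$ is fixed.
- The remaining summands of $\Psi_2$ involve only fixed clocks and subspaces.

For $i\ge P+2$ we have $\zeta_i=0$, so $\phi_i$ and $\nabla\phi_i$ vanish. In the Hessian of the Lagrangian, $\nabla^2\phi_i$ is multiplied by $u_i^\top(\mu^{(+)}-\mu^{(-)})=0$. An SQP evaluation can therefore be answered after fixing one more item.

For an SQCQP evaluation, the springs of stages with unfixed clocks vanish near the point. It suffices to fix item $P+1$ and the rest of the current stage. This takes at most $T_0$ items.

*Step 4: counting.* Run the method against this oracle, so that $P\le K+T_0H$ throughout. Suppose it stops while $K+T_0H<T$. Treat its output as one more submitted point and fix the remaining items. The resulting problem is consistent with every answer, and the output has $e_{S,b}=0$. This contradicts Step 2.

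The method must therefore make a query that brings $K+T_0H$ to at least $T=ST_0$. It does so on any completion consistent with the earlier answers. On that problem, $K\ge T/2\ge abS/2$ or $H\ge S/2$. Since $bS\asymp\varepsilon^{-3/2}$ and $b\asymp\beta$, the theorem follows. ∎

### 5.4 The optimal SQCQP frequency

Consider the deterministic methods that find an $(\varepsilon,\eta)$-KKT point of every problem in $\mathcal P(\varepsilon)$ with $K+H\le\gamma\varepsilon^{-3/2}$. Let $H^\star_\gamma(\varepsilon,\eta)$ be the smallest worst-case value of $H$ among them.

**Corollary 5.1 (Optimal switching frequency).** *There is an absolute constant $C$ such that, for every $\gamma\ge C$, there is $c_\gamma>0$ with the following properties for $0<\varepsilon\le1/2$.*

1. *If $\varepsilon^{3/2}\le\eta\le c_\gamma\varepsilon^{1/2}$, then*
$$
\boxed{c_\gamma\,\varepsilon^{-3/4}\eta^{-1/2}\le H^\star_\gamma(\varepsilon,\eta)\le C\,\varepsilon^{-3/4}\eta^{-1/2}\sqrt{\log(1/\varepsilon)} .}
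$$
2. *If $C\varepsilon^{1/2}\log(1/\varepsilon)\le\eta\le1$, then $H^\star_\gamma(\varepsilon,\eta)=0$.*

*Proof.* The upper bound is Theorem 4.1 with $\kappa=1$ and $q\le1+2\varepsilon^{-2}$. In case 2, the choice (5) gives $\bar E\ge7\ge\|\nabla^2f_j\|$, so the last assertion of that theorem applies.

For the lower bound, take $a=\lceil\gamma/c_0\rceil+1$. Since $\eta\ge\varepsilon^{3/2}$,
$$
\beta\le\sqrt2\,a^4\eta^{1/2}\varepsilon^{-3/4}.
$$
This is at most $c_0\varepsilon^{-1/2}$ when $c_\gamma$ is small. The budget excludes the first alternative of Theorem 5.1, and the second gives the claim. ∎

For fixed $\gamma\ge C$ and $\varepsilon\to0$, the main cases are as follows.

| Tolerance $\eta$ | SQCQP evaluations needed | Fraction of the budget |
|---|---|---|
| $\varepsilon^{3/2}$ | $\Theta(\varepsilon^{-3/2})$ | $\Theta(1)$ |
| $\varepsilon$ | $\tilde\Theta(\varepsilon^{-5/4})$ | $\tilde\Theta(\varepsilon^{1/4})$ |
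| $C\varepsilon^{1/2}\log(1/\varepsilon)$ | $0$ | $0$ |

## 6 Conclusions

Under Assumptions 4.1–4.3, a switching method can find an $\varepsilon$-KKT point at the full SQCQP rate while evaluating the individual constraint Hessians on a vanishing fraction of its iterations. For deterministic methods and polynomially many constraints, the smallest worst-case fraction is $\varepsilon^{1/4}$, up to a factor $\sqrt{\log(1/\varepsilon)}$. It is attained by correcting old constraint Hessians with the current Hessian of the Lagrangian and refreshing them only after a failed step.

Two questions remain open here. First, the bounds match at the optimal rate but not along the whole trade-off. For $\eta=\varepsilon$ and a budget factor $\gamma$ growing up to a small multiple of $\varepsilon^{-1/10}$, our upper bound on $H$ decreases like $\gamma^{-3/2}$ and our lower bound like $\gamma^{-5/2}$. Second, Theorem 5.1 does not cover randomized methods.
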